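# How far must a network see to learn the interactions in an Ising array?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground-state correlators of a finite transverse-field Ising array determine its couplings, and graph neural networks trained to invert this map on small arrays have been found to work on larger ones. Such a network predicts each coupling from nearby correlators only. We ask when these suffice. For nearest-neighbor couplings of either sign and magnitude at most $K$ on the square lattice, we prove that the answer changes exactly at the quantum critical field $\Omega_c$ of the uniform model with coupling $K$. If correlators are available at one field above $\Omega_c$, a window of radius $R$ determines every coupling with an error exponentially small in $R$, whatever the array size. If they are available at finitely many fields, all below $\Omega_c$, no radius suffices. We construct two arrays that give the network identical inputs in an arbitrarily large window, although their central couplings differ by a fixed amount. In this regime the optimal mean squared error is of order $1/R$.

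## I. Introduction

Analog quantum simulators are most useful at sizes that classical computers cannot reach, which is also where they are hardest to calibrate. One way around this difficulty is to learn a calibration rule on small systems and apply it, patch by patch, to large ones.

Simard *et al.* [1] took this route for Rydberg arrays described by the transverse-field Ising model (TFIM). They trained a graph neural network (GNN) to predict interatomic distances from ground-state correlators, recorded at a list of transverse fields called an $\Omega$-history. Networks trained on arrays up to $6\times6$ remained accurate up to $9\times9$. As a foundation, they proved a theorem in the manner of Hohenberg, Kohn and Henderson [2]: on a finite array, the couplings and the correlators are in bijection.

That theorem recovers a coupling from the correlators of the *whole* array. A network of fixed depth sees only a neighborhood of each bond, so extrapolation to arbitrary sizes requires the inverse of the bijection to be *local*. Is it?

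Earlier work addresses neighboring questions.

**i)** The forward map, from couplings to observables, is local within a gapped phase [3].

**ii)** At positive temperature the inverse map is stable in Euclidean norm [4], with a constant independent of the volume [5]. These bounds use global data and degenerate at zero temperature.

**iii)** Hamiltonian terms can be learned locally from their expectation values at sufficiently high temperature [6]. They can be learned locally at any positive temperature from more general observables, whose supports grow as the temperature falls [7,8].

**iv)** For classical Ising models, Cocco and Monasson argued that the inverse map can be short-ranged even when correlations are not [9]. Bento and Montanari showed that several specific algorithms fail at strong coupling [10].

To our knowledge, no exact boundary for the locality of such an inverse map has been established on a lattice. Here we find it for the ground state of the nearest-neighbor TFIM. The positive half of the result holds all the way to the quantum critical point, for arbitrary disorder and frustration. The negative half applies to every architecture and to every type of input used in Ref. [1].

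Section II defines the problem. Section III states the theorem and explains its mechanism, and Sec. IV discusses its scope. The proofs are in Appendices A–D.

## II. Methods

### A. The studied Hamiltonian

Write $X_i,Z_i$ for the Pauli matrices of atom $i$, and $Z_A=\prod_{i\in A}Z_i$. On a finite set $\Lambda\subset\mathbb Z^2$, let

$$H_\Lambda(J)=-\sum_e J_eZ_e-\Omega\sum_iX_i, \tag{1}$$

where $e$ runs over the nearest-neighbor (NN) bonds in $\Lambda$. This is the model of Ref. [1] at zero detuning, restricted to NN couplings and with the opposite sign convention for $J$. We fix $K>0$ and call $J$ *admissible* if $|J_e|\le K$ for all $e$.

For $\Omega>0$ the ground state is unique and has positive amplitudes in the $Z$ basis. Its energy $E_\Lambda(J)$ is concave and analytic. We set

$$c_e=\langle Z_e\rangle=-\frac{\partial E_\Lambda}{\partial J_e},\qquad \chi_{ef}=\frac{\partial c_e}{\partial J_f}.$$

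Let $m(g)$ be the spontaneous magnetization of the uniform model on $\mathbb Z^2$ with $J_e/\Omega=g$. Define

$$g_c=\inf\{g>0:m(g)>0\},\qquad \Omega_c=K/g_c .$$

It is known that $0<g_c<\infty$ [11]. Numerically, $\Omega_c\simeq3.044K$ [12].

### B. Physical inputs

A *history* is a finite list $\Omega_1>\dots>\Omega_k>0$. The *inputs* are, at each of these fields, the magnetizations $\langle Z_i\rangle$ and the correlators $\langle Z_iZ_j\rangle$ and $\langle X_iX_j\rangle$ of NN and next-nearest-neighbor (diagonal) pairs. They cover all six training scenarios of Ref. [1]. Negative fields add nothing, since the inputs are even in $\Omega$.

A *learner of range $R$* assigns to each bond $e$ an estimate $F_e$. This may be any function of the inputs supported within distance $R$ of $e$, in the maximum norm. The function may depend on $e$ and on the array size. A message-passing network with $R$ layers is an example.

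### C. Metrics

For $L\times L$ arrays, the optimal worst-bond error and the optimal mean squared error are

$$\mathrm{MAX}(R)=\sup_L\inf_F\sup_J\max_e|F_e-J_e|,$$

$$\mathrm{MSE}(R)=\sup_L\inf_F\sup_J\frac{1}{2L(L-1)}\sum_e(F_e-J_e)^2 .$$

Here $F$ has range $R$ and $J$ is admissible.

## III. Results

**Theorem (Locality threshold for the TFIM).** *Fix $K$ and a history with largest field $\Omega_1$. There are positive constants $C,\xi,\epsilon$, depending only on $K$ and the history, such that the following hold for all integers $R\ge1$.*

*(a) If $\Omega_1>\Omega_c$, then $\mathrm{MAX}(R)\le Ce^{-R/\xi}$. The learner needs only the correlators $c_e$ at $\Omega_1$. If each is known to within $\zeta$, its error on every bond is at most $C(\zeta+e^{-R/\xi})$.*

*(b) If $\Omega_1<\Omega_c$, then $\mathrm{MAX}(R)\ge\epsilon$ and $\mathrm{MSE}(R)\ge1/(CR)$.*

*(c) For every history, $\mathrm{MSE}(R)\le C/R$.*

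### A. Extrapolation from small arrays

The upper bounds use one rule. Given estimates $\hat c$ of the NN correlators in a window $\Lambda$, treat the window as an isolated array and output

$$\hat J^\Lambda=\underset{I\ \text{admissible on }\Lambda}{\arg\max}\ \big[E_\Lambda(I)+I\cdot\hat c\big]. \tag{2}$$

This is the Legendre construction of density functional theory [13]. It inverts the bijection of the small array and extends the inverse to arbitrary data.

Part (a) says that this small-array rule remains accurate at the center of the window when the window is cut out of any larger array. By Hoeffding's inequality, $O(\zeta^{-2}\log L)$ snapshots in the $Z$ basis and windows of radius $O(\log(1/\zeta))$ then give all couplings to accuracy $O(\zeta)$ with high probability.

The proof compares an arbitrary admissible array with the uniform ferromagnet, following Newman [14]. Sharpness of the ferromagnetic transition [11] makes $\chi$ decay exponentially. A weighted estimate of Combes–Thomas type [15] passes this decay to the inverse map.

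### B. Arrays that cannot be told apart

The idea behind part (b) is as follows. Take two long ordered wires, joined by one weak link at each end. The near link favors parallel wires, and the far link favors antiparallel wires. Because the wires are ordered, the far link can be tuned until the correlator on the near link is exactly zero.

Now flip every spin of one wire. Both links change sign, but the only nearby input that could reveal the change is the one just tuned to zero.

Two further steps turn this picture into the theorem. First, a chain orders only for $\Omega<K$, so reaching $\Omega_c$ requires wires of finite width. We show that strips order arbitrarily close to $\Omega_c$, a quantum counterpart of Bodineau's slab theorem [16]. Second, the near correlator must vanish at all $k$ fields at once. We use $k$ far links, attached through strips that order at successively lower fields, and find a common zero by a topological argument. Both steps use an inequality of Lebowitz [17], integrated over the coupling as in the work of Lebowitz and Pfister [18].

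The two arrays so obtained differ in the sign of the central coupling. For NN correlators at a single field, even the presence of that coupling is undetectable.

**Proposition.** *Let $0<\Omega<\Omega_c$. There is $\epsilon>0$ such that, for every $R$, two admissible arrays have the same correlators $c_f$ within distance $R$ of a bond $e$, with $J_e=\epsilon$ in one and $J_e=0$ in the other.*

## IV. Conclusions and discussion

Over the admissible class, what matters for the locality of an $\Omega$-history is its largest field. One field above $\Omega_c$ makes a logarithmic range sufficient for every bond. Below $\Omega_c$, no finite history controls every bond, and a mean squared error $\eta$ requires a range of order $1/\eta$.

Letting $R\to\infty$ along a subsequence in our construction gives two Hamiltonians on $\mathbb Z^2$ that differ on exactly one bond and have ground states with identical NN correlators everywhere. The bijection between NN couplings and NN correlators therefore fails on the infinite lattice. By contrast, Henderson's theorem for translation-invariant classical fluids survives the thermodynamic limit [19].

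For the nominal coupling of Ref. [1], $\Omega_c\simeq16.5\ \mathrm{rad}\,\mu\mathrm s^{-1}$. That work reports poorer extrapolation near the transition and its best single-field results somewhat above it, which is consistent with part (a). Part (b), however, is a worst-case statement. It uses vanishing couplings and finely tuned couplings of both signs, so it does not predict failure on the weakly disordered arrays studied there. Nor does part (a) assert that training finds the rule (2).

We have not decided whether $\mathrm{MAX}(R)\to0$ exactly at $\Omega_c$. The van der Waals tail, nonzero detuning, and inputs such as longer-range $Z$ correlators also lie outside the theorem.

## Appendix A: Correlation inequalities

In the proofs we sometimes add a term $-\sum_ih_iZ_i$ to Eq. (1). The Trotter formula with step $\tau$ represents the thermal state by a classical Ising model in space and imaginary time. Its spatial couplings are $\tau J_e$, its fields are $\tau h_i$, and its temporal couplings are $-\frac12\log\tanh(\tau\Omega)>0$.

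Letting $\tau\to0$, and then the temperature to zero, carries the following classical inequalities [17,20] over to the ground state. In each, $J,h\ge0$.

- **Griffiths.** $\langle Z_A\rangle$ is nonnegative and nondecreasing in every $J_e$ and $h_i$. Also $\langle Z_AZ_B\rangle\ge\langle Z_A\rangle\langle Z_B\rangle$.
- **Griffiths–Hurst–Sherman (GHS).** With fields $th$, the magnetization $\langle Z_i\rangle$ is concave in $t\ge0$.
- **Lebowitz.** If a primed system has $|J'_e|\le J_e$, $|h_i'|\le h_i$ and the same $\Omega$, then

$$\langle Z_AZ_B\rangle-\langle Z_AZ_B\rangle'\ge\big|\langle Z_A\rangle\langle Z_B\rangle'-\langle Z_A\rangle'\langle Z_B\rangle\big|. \tag{A1}$$

In particular $d_e:=c_e-c_e'\ge0$. Comparison with an isolated bond also gives, for $J,h\geq 0$,

$$c_e\ge J_e/\sqrt{J_e^2+4\Omega^2}. \tag{A2}$$

We use Theorem 1.1(i) of Ref. [11] in the following form.

- **Sharpness.** For $g<g_c$, the two-point function of the uniform model on $\mathbb Z^2\times\mathbb R$ decays exponentially in space and imaginary time. By Griffiths, the same bound holds in any subregion with free boundary.

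**Lemma 1.** *In the setting of (A1), let $\pi$ be a path from $x$ to $y$ with $\langle Z_xZ_z\rangle\ge q>0$ for all $z\in\pi$. If $\sum_{e\in\pi}d_e\le q^2$, then*

$$\langle Z_xZ_y\rangle'\ge q-\frac1q\sum_{e\in\pi}d_e .$$

*Proof.* Put $\theta_z=\langle Z_xZ_z\rangle'/\langle Z_xZ_z\rangle$, so that $\theta_x=1$. For a bond $e=\{z,z'\}$ of $\pi$, apply (A1) with $Z_A=Z_xZ_z$ and $Z_B=Z_xZ_{z'}$. This gives $d_e\ge q^2|\theta_z-\theta_{z'}|$. Hence $\theta_y\ge1-q^{-2}\sum_\pi d_e\ge0$. Multiply by $\langle Z_xZ_y\rangle\ge q$. ∎

The next lemma is Newman's comparison [14].

**Lemma 2.** *Consider a finite classical Ising model without fields, with couplings $|J|\le\bar J$. Let $D$ be a set of sites and $x,y\in D$. As the spins outside $D$ vary, the conditional expectation of $\sigma_x\sigma_y$ changes by at most $2(m_x+m_y)$. Here $m_x$ is the magnetization at $x$ with couplings $\bar J$ and all outside spins equal to $+1$.*

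*Proof.* Merge the outside spins into one boundary vertex, absorbing their signs into the adjacent couplings. Pass to the random-cluster representation, with $p_e=1-e^{-2|J_e|}$. Given all other edges, $e$ is open with probability $p_e/(2-p_e)$ if its ends are not connected. If they are connected, the probability is $0$ when opening $e$ would create a frustrated cycle, and $p_e$ otherwise.

These probabilities are at most those of the ferromagnet $|J|$ in any larger configuration. By Holley's theorem [21], the ferromagnetic measure dominates the signed one, also after conditioning on ordered configurations of any set of edges.

Take two boundary conditions. Reveal the ferromagnetic cluster of the boundary edge by edge, keeping both signed configurations below the ferromagnetic one. At the end, all edges leaving this cluster are closed in all three configurations. The remaining spins therefore have the same free-boundary law in both signed models. The cluster contains $x$ or $y$ with probability at most $m_x+m_y$, by Griffiths. ∎

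Finally, for a Hermitian operator $U$ define the spectral moments

$$S_p(U)=\sum_{n>0}(E_n-E_0)^p\,|\langle n|U|0\rangle|^2 .$$

Then $S_0$ is the variance of $U$, $S_1=\frac12\langle[U,[H,U]]\rangle$, and $2S_{-1}$ is the response of $\langle U\rangle$ to the perturbation $-\lambda U$. Cauchy–Schwarz gives the standard sum-rule inequalities

$$S_0^2\le S_1S_{-1},\qquad S_1^2\le S_3S_{-1}. \tag{A3}$$

## Appendix B: Proof of the upper bounds

In this appendix $\Omega=\Omega_1$, and constants depend only on $K$ and $\Omega$. We write $|e-f|$ for the distance between the midpoints of two bonds, and $\|\cdot\|$ for the Euclidean norm.

**Lemma 3.** *There is $\kappa>0$ such that $u\cdot\chi u\ge\kappa\|u\|^2$ for every finite $\Lambda$, admissible $J$ and real vector $u$.*

*Proof.* We first bound ratios of ground-state amplitudes; see Ref. [22] for a related bound. Let $\sigma^i$ be $\sigma$ with spin $i$ flipped, let $r_i(\sigma)=\psi(\sigma^i)/\psi(\sigma)$, and let $V$ be the diagonal part of $H$. The eigenvalue equation reads

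$$V(\sigma)-E=\Omega\sum_lr_l(\sigma).$$

At a maximizer $\sigma$ of $r_i$ we have $r_l(\sigma^i)\le r_l(\sigma)$ for $l\ne i$. Subtracting the equations at $\sigma$ and $\sigma^i$ gives $8K\ge\Omega(r_i-1/r_i)$ there. Since $r_i(\sigma^i)=1/r_i(\sigma)$, it follows that $\rho^{-1}\le r_i\le\rho$ everywhere, with $\rho=1+8K/\Omega$.

Let $U=\sum_eu_eZ_e$ and $\phi_i=\sum_ju_{ij}Z_j$. By the ratio bound, the joint law of the at most four neighbors of $i$ is at least $\rho^{-8}$ times the uniform law. Therefore

$$S_1(U)=2\Omega\sum_i\langle X_i\phi_i^2\rangle\ge\frac{2\Omega}{\rho}\sum_i\langle\phi_i^2\rangle\ge4\Omega\rho^{-9}\|u\|^2 .$$

The operator $A_e=i[H,Z_e]$ is bounded and supported on $e$. Thus

$$S_3(U)=\tfrac12\sum_{e,f}u_eu_f\langle[A_e,[H,A_f]]\rangle\le C\|u\|^2,$$

because only pairs at bounded distance contribute. Now (A3) bounds $u\cdot\chi u=2S_{-1}(U)$ from below. ∎

**Lemma 4.** *If $\Omega>\Omega_c$, there is $\mu>0$ such that $|\chi_{ef}|\le Ce^{-\mu|e-f|}$ for every finite $\Lambda$ and admissible $J$.*

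*Proof.* Take the uniform ferromagnet with coupling $K$ in a space-time cube of radius $r$, with $+$ boundary spins. We claim that the magnetization near its center is exponentially small in $r$.

In the first and last unit of time, replace each spatial interaction $K\sigma_x\sigma_y$ by $K(\sigma_x+\sigma_y)$. The difference is an increasing function of the spins, so the magnetization increases by the FKG inequality [20]. The time lines in these two layers are now decoupled. Summing over them leaves nonnegative fields on the top and bottom of the remaining box, and these stay bounded as $\tau\to0$. The lateral boundary supplies a bounded field per unit time.

By GHS, the magnetization is at most the linear response to these fields. By sharpness, this response is at most $Cr^2e^{-\mu'r}$ for some $\mu'>0$. The claim follows.

Return to the admissible array, adding uncoupled atoms if necessary. Apply Lemma 2 to a cube centered on $(e,0)$, of radius $\max(|e-f|,|t|)-O(1)$, that excludes $(f,t)$. It shows that the covariance of $Z_e$ at time $0$ and $Z_f$ at imaginary time $t$ is exponentially small in this radius. The integral of that covariance over $t\in\mathbb R$ is $\chi_{ef}$. ∎

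*Proof of Theorem (a).* Let $\Lambda$ consist of the atoms within distance $R$ of $e$, and put $F_e=\hat J^\Lambda_e$. Write $c^\Lambda$ for the correlators of the isolated window, and set

$$u=\hat J^\Lambda-J|_\Lambda,\qquad v=\hat c-c^\Lambda(J).$$

Switch off the $O(R)$ bonds leaving $\Lambda$ continuously. Lemma 4 gives

$$|v_f|\le\zeta+CRe^{-\mu(R-|e-f|)}. \tag{B1}$$

The constraint in Eq. (2) is a product of intervals. Optimality therefore gives $u_f[\hat c_f-c_f^\Lambda(\hat J^\Lambda)]\ge0$ for each $f$ separately. Equivalently,

$$u_f(\bar\chi u)_f\le u_fv_f, \tag{B2}$$

where $\bar\chi$ is the susceptibility of the window averaged along the segment from $J|_\Lambda$ to $\hat J^\Lambda$. It obeys the bounds of Lemmas 3 and 4.

Let $P$ be diagonal with entries $P_f=e^{-\nu|e-f|}$. The absolute row and column sums of $P\bar\chi P^{-1}-\bar\chi$ are at most

$$C\sup_f\sum_{f'}e^{-\mu|f-f'|}\big(e^{\nu|f-f'|}-1\big).$$

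Fix $\nu\in(0,\mu)$ so that this is at most $\kappa/2$. Multiplying (B2) by $P_f^2$ and summing gives $\frac\kappa2\|Pu\|^2\le\|Pu\|\,\|Pv\|$. With (B1),

$$|u_e|\le\|Pu\|\le\frac2\kappa\|Pv\|\le C\big(\zeta+R^2e^{-\nu R}\big).$$

Take $\xi=2/\nu$. ∎

*Proof of Theorem (c).* Let $\Lambda$ be any set of atoms, and let $b_\Lambda$ be the sum of $|J_f|$ over the bonds leaving it. As a trial state for the whole array, take the ground state of $H_\Lambda$ tensored with the true reduced state outside $\Lambda$. The variational principle gives

$$\langle H_\Lambda(J)\rangle\le E_\Lambda(J)+2b_\Lambda .$$

Let $\Phi(I)=E_\Lambda(I)+I\cdot c$, where $c$ lists the true correlators in $\Lambda$. Since $E_\Lambda(I)\le\langle H_\Lambda(J)\rangle-(I-J)\cdot c$, we have $\Phi(I)\le\Phi(J)+2b_\Lambda$ for all $I$. By Lemma 3, $\Phi$ is $\kappa$-strongly concave on the admissible set. Its maximizer therefore satisfies

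$$\|\hat J^\Lambda-J|_\Lambda\|^2\le4b_\Lambda/\kappa. \tag{B3}$$

Cut the array into rectangles with at most $R$ atoms per side, severing a fraction at most $1/R$ of the bonds. Use Eq. (2) in each rectangle, and output zero on the severed bonds. Summing (B3) gives $\mathrm{MSE}(R)\le(K^2+8K/\kappa)/R$. ∎

## Appendix C: Order in strips of finite width

By scaling, take $\Omega=1$ and a uniform coupling $g>0$. Consider rectangles of width $2w+1$, and call the central row the *axis*. A rectangle is *pinned* if its two end columns carry the field $g$, which amounts to $+$ spins just beyond them.

By Griffiths, the magnetization at the center of the pinned rectangle $[-n,n]\times[-w,w]$ decreases with $n$ to a limit $m_w(g)$. This limit is nondecreasing in $g$, and it bounds from below the magnetization of every axis atom in any pinned rectangle of that width. Define

$$g_w=\inf\{g:m_w(g)>0\}.$$

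**Lemma 5.** *We have $g_w\ge g_c$ and $\inf_wg_w=g_c$.*

*Proof.* For $g<g_c$, GHS and sharpness give $m_w(g)=0$. This proves the first claim.

For the second, consider two infinite systems: the plane with a field $h>0$ on every atom, and the strip with a field $h$ on its axis only. Both are defined as increasing limits of free rectangles, and the limits are invariant under the translations of the system. In either system, let $M(g,h)=\langle Z_0\rangle$. Let $G(g,r)$ be the smallest zero-field correlator between axis atoms at distance at most $r$.

*Step 1: magnetization gives order at a slightly larger coupling.* In both systems, for $\Delta>0$,

$$G(g+\Delta,r)\ge M(g,h)^2-\frac{rh}{\Delta\,M(g,h)^2}. \tag{C1}$$

To prove this, take a finite rectangle with coupling $t$, in which $N$ atoms carry the field. Let primes denote zero field. Then $0\le E'-E\le hN$ and $\partial_t(E'-E)=\sum_ed_e$.

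Integrate over $t\in[g,g+\Delta]$, keep only the horizontal bonds between field-carrying atoms, and divide by $N$. By Griffiths, correlators far from the boundary converge uniformly to their infinite-volume values. We obtain $\int_g^{g+\Delta}d(t)\,dt\le h$, where $d(t)$ is the limiting value of $d_e$ on the axis.

So $d(t)\le h/\Delta$ for some $t$. Apply Lemma 1 at this $t$ with $q=M(g,h)^2$, and then increase $t$ to $g+\Delta$. This proves (C1) when its right side is nonnegative. Otherwise (C1) is trivial.

*Step 2: order gives magnetization in a weak field.* In the strip,

$$M(g,h)^2\ge G(g,r)-\frac1{r\sqrt h}. \tag{C2}$$

This step follows the idea of Ref. [23]. Let $Q$ be the average of $Z_x$ over $r$ consecutive axis atoms in a finite rectangle. Then $S_1(Q)\le2/r$. With sums over these $r$ atoms, Griffiths and GHS give

$$2S_{-1}(Q)=\frac1{r^2}\sum_{x,y}\frac{\partial\langle Z_x\rangle}{\partial h_y}\le\frac1{r^2}\sum_x\frac{d\langle Z_x\rangle}{dh}\le\frac1{rh}.$$

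By (A3), the variance of $Q$ is at most $1/(r\sqrt h)$. In the infinite strip, $\langle Q\rangle=M(g,h)$ and $\langle Q^2\rangle\ge G(g,r)$. This proves (C2).

*Step 3: iteration.* Take $h=r^{-3/2}$ and $\Delta=r^{-1/4}$. Suppose that $G(g,r)\ge2\gamma$ in the strip and that $r^{-1/4}\le\gamma$. Then (C2), followed by (C1) at distance $2r$, gives

$$G(g+r^{-1/4},2r)\ge G(g,r)-(1+2/\gamma)\,r^{-1/4}. \tag{C3}$$

No constant here depends on $w$.

Fix $g>g_0>g_c$ and $\eta>0$, and put $4\gamma=m(g_0)^2$. In the plane, $M(g_0,h)\ge m(g_0)$, because the energy density is concave in $h$ and independent of boundary conditions. Letting $h\to0$ in (C1) shows that $G(g,r)\ge4\gamma$ in the plane for every $r$.

Choose $r_0$ so that

$$\sum_{l\ge0}(2^lr_0)^{-1/4}\le\min\Big(\eta,\frac{\gamma}{1+2/\gamma}\Big).$$

Strip correlators increase to those of the plane as $w\to\infty$, so some strip has $G(g,r_0)\ge3\gamma$. Iterating (C3) in this strip gives $G(g+\eta,r)\ge2\gamma$ for all $r$.

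Finally, freezing the spins outside $[-n,n]\times[-w,w]$ to $+1$ increases $\langle Z_0Z_x\rangle$. For $x$ outside this rectangle, it turns that correlator into the pinned magnetization. Hence $m_w(g+\eta)\ge2\gamma$, and $g_w\le g+\eta$. ∎

**Lemma 6.** *If $g>g_w$, there is $q>0$ such that $\langle Z_xZ_y\rangle\ge q$ for all atoms $x,y$ of every free rectangle of width $2w+1$, whatever its length.*

*Proof.* By (A2) and Griffiths, it suffices to treat axis atoms. Fix $g_0\in(g_w,g)$ and put $\alpha=m_w(g_0)^2>0$.

For a coupling $t\in[g_0,g]$, compare the rectangle with end fields $g$ to the free rectangle (primed). Axis correlators in the former are at least $\alpha$. Also $0\le E'-E\le2(2w+1)g$ and $\partial_t(E'-E)=\sum_ed_e$. So for some $t$,

$$\sum_ed_e\le C_0:=\frac{2(2w+1)g}{g-g_0}.$$

Greedily split the axis between $x$ and $y$ into runs with $\sum d_e\le\alpha^2/2$, separated by single bonds. There are at most $1+2C_0/\alpha^2$ runs. In the free rectangle, the ends of each run have correlator at least $\alpha/2$, by Lemma 1. The separating bonds obey (A2).

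By Griffiths, the product of these boundedly many factors is a lower bound for $\langle Z_xZ_y\rangle'$. It remains one when $t$ is increased to $g$. ∎

## Appendix D: Proof of the lower bounds

*Proof of Theorem (b).* Since $\Omega_1<\Omega_c$, Lemma 5 provides $w$ with $0<g_w\Omega_1<K$. Set $K_1=K$ and choose

$$g_w\Omega_j<K_j<g_w\Omega_{j-1}\qquad(2\le j\le k).$$

Fix $s_0\in(0,1)$ with $s_0K_j>g_w\Omega_j$ for all $j$. For $s\in[s_0,1]$, a strip with coupling $sK_i$ at field $\Omega_j$ is then above its ordering threshold if $i\le j$, and below it if $i>j$.

*Step 1: the array.* Put $W=2w+1$, $x_0=0$, and $x_j=R+j(W+2)$ for $1\le j\le k$. For an integer $n\ge 3$ to be chosen, build a comb from the following pieces:

- a spine $[-w,x_k+w]\times[n+1,n+W]$;
- teeth $[x_j-w,x_j+w]\times[1,n]$, for $1\le j\le k$;
- a shorter tooth $0$, namely $[-w,w]\times[2,n]$, with one further atom $o=(0,1)$ at its tip.

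A bond within the comb has coupling $sK_j$ if it touches tooth $j\ge1$, and $sK$ otherwise. Add the mirror image of the comb under $y\mapsto1-y$. Join the two combs by the links

$$e_j=\{(x_j,1),(x_j,0)\},\qquad0\le j\le k,$$

with couplings $b_j$. All other couplings vanish.

Let $c^{(j)}(b)$ be the correlator of $e_0$ at field $\Omega_j$. Conjugation by the product of the $X_i$ over the upper comb sends $b=(b_0,\dots,b_k)$ to $-b$. Hence

$$c^{(j)}(-b)=-c^{(j)}(b). \tag{D1}$$

Given $B_j\in(0,K_k]$ and $a_j>0$, define

$$T_j=E(b_0=-a_j)-E(b_0=0).$$

Both energies are taken at field $\Omega_j$, with $b_1=\dots=b_{j-1}=0$ and $b_j=sB_j$. Thus $T_j$ is a function of $s$ and of $b_{j+1},\dots,b_k$.

*Step 2: link $j$ controls $e_0$ at field $\Omega_j$.* We show that each $B_j$ admits $a_j,\eta_j>0$, independent of $n$ and $R$, such that

$$T_j\ge4\eta_j\quad\text{when }b_{j+1}=\dots=b_k=0, \tag{D2}$$

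for all $s\in[s_0,1]$ outside a set of measure at most $(1-s_0)/(2k)$.

Let $\pi$ run from $o$ up tooth $0$, along the spine, down tooth $j$, across $e_j$, and back through the mirror comb to $(0,0)$. It crosses six rectangles to which Lemma 6 applies, and seven further bonds to which (A2) applies. By Griffiths, there is $q_j>0$ such that $\langle Z_oZ_z\rangle\ge q_j$ for all $z\in\pi$ whenever $b_0\ge0$. This $q_j$ is independent of $n,R,s$ and $b_0$.

Compare $b_0=a_j$ with $b_0=-a_j$ (primed). We have $|E'-E|\le2a_j$ and

$$\partial_s(E'-E)=\sum_{e\ne e_0}\frac{J_e}{s}\,d_e\ge B_j\sum_{e\in\pi}d_e .$$

So the set of $s$ on which $\sum_\pi d_e>q_j^2/2$ has measure at most $8a_j/(B_jq_j^2)$. Choose

$$a_j=\frac{(1-s_0)B_jq_j^2}{16k}.$$

For $s$ outside that set, Lemma 1 gives $c^{(j)}\ge q_j/2$ at $b_0=-a_j$. By concavity of $E$, the correlator $c^{(j)}=-\partial E/\partial b_0$ is nondecreasing in $b_0$. Integrating it over $[-a_j,0]$ proves (D2) with $\eta_j=a_jq_j/8$.

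*Step 3: the choice of scales.* Start with any $B_k\in(0,K_k]$. For $j=k,\dots,1$, obtain $a_j,\eta_j$ from Step 2 and set $B_{j-1}=\frac12\min(B_j,\eta_j)$. Then

$$\sum_{0\le i<j}B_i\le\eta_j. \tag{D3}$$

Put $\epsilon=B_0$. None of these numbers depends on $n$ or $R$.

*Step 4: links $i>j$ have little effect at field $\Omega_j$.* Let $|b_i|\le B_i$ for all $i>j$. The derivative $\partial T_j/\partial b_i$ is the difference between the correlators of $e_i$ at $b_0=0$ and at $b_0=-a_j$.

Apply Lemma 2 with $D$ equal to tooth $i$ and its mirror image, at all times. This region is a rectangle of length $2n$, with $e_i$ at the middle of its axis. Its couplings have magnitude at most $K_i$, and it is coupled to the outside only at its ends. Since $K_i/\Omega_j<g_w$, the pinned magnetization at $e_i$ tends to zero as $n\to\infty$.

So $\partial T_j/\partial b_i\to0$, uniformly in $R$, $s$ and $b$. Fix $n$, independently of $R$, so large that these links together change each $T_j$ by at most $\eta_j$. For each $R$, choose $s$ outside all $k$ exceptional sets of Step 2. Then for every $j$,

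$$T_j\ge3\eta_j\quad\text{whenever }|b_i|\le B_i\text{ for all }i>j. \tag{D4}$$

*Step 5: a common zero.* Suppose that $b_j=sB_j$ for some $j\ge 1$, and that $|b_i|\le B_i$ for all other $i$, including $i=0$. Let $H$ be the Hamiltonian at field $\Omega_j$. Let $H^\circ$ be obtained from it by setting $b_0,\dots,b_{j-1}$ to zero, and let $E^\circ$ be its ground energy.

By (D3), $H-H^\circ$ has operator norm at most $\eta_j$. The ground state of $H$ therefore satisfies $\langle H^\circ\rangle\le E^\circ+2\eta_j$. Use it as a trial state for $H^\circ+a_jZ_{e_0}$. By (D4),

$$E^\circ+3\eta_j\le E^\circ+T_j\le E^\circ+2\eta_j+a_jc^{(j)}(b).$$

Hence $c^{(j)}(b)>0$. By (D1), $c^{(j)}(b)<0$ if instead $b_j=-sB_j$.

Now fix $b_0=\epsilon$. On the box $\prod_{j=1}^k[-sB_j,sB_j]$, each $c^{(j)}$ is continuous and has opposite signs on the two faces normal to coordinate $j$. The Poincaré–Miranda theorem [24] states that such functions have a common zero. This gives an admissible $b^*$ with

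$$b_0^*=\epsilon,\qquad c^{(1)}(b^*)=\dots=c^{(k)}(b^*)=0 .$$

*Step 6: identical inputs.* The arrays $b^*$ and $-b^*$ are related by flipping the upper comb. Their $X$ correlators are equal, and their magnetizations vanish by symmetry. A $Z$ correlator can differ only if it joins the two combs, in which case it changes sign.

Apart from pairs at the tips of teeth $1,\dots,k$, the only NN or diagonal pair joining the combs is $e_0$. Its correlator is zero at every field of the history. All inputs within distance $R$ of $e_0$ therefore agree, while $J_{e_0}=\pm\epsilon$. Thus $\mathrm{MAX}(R)\ge\epsilon$.

The two combs fit in a box of width $R+O(1)$ and height $O(1)$. Place uncoupled copies on a rectangular grid, with horizontal period $2R+O(1)$ and vertical period $O(1)$. Each copy of $e_0$ is then farther than $R$ from all teeth $j\ge1$ of all copies. For large $L$, at least $L^2/(CR)$ copies fit in the array.

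Use $b^*$ in every copy, or $-b^*$ in every copy. On each copy of $e_0$, a learner outputs the same value $F$ in both cases, and $(F-\epsilon)^2+(F+\epsilon)^2\ge2\epsilon^2$. Summing over the copies gives $\mathrm{MSE}(R)\ge1/(CR)$, after enlarging $C$. ∎

*Proof of the Proposition.* Choose $K'<K$ with $\Omega<K'/g_c$. Carry out the construction with $k=1$ and with $K'$ in place of $K$. Take $B_1$ so small that $8B_1/\kappa<(K-K')^2$, where $\kappa$ is the constant of Lemma 3 for the bound $K$.

Let $\Lambda$ be either comb of the array $b^*$. Then $b_\Lambda\le2B_1$. By (B3), the maximizer $\hat J^\Lambda$ lies in the interior of the admissible set. The gradient in Eq. (2) therefore vanishes, so the isolated comb with couplings $\hat J^\Lambda$ reproduces every NN correlator in $\Lambda$ exactly.

Give both combs these couplings and remove the links. The new array has $J_{e_0}=0$ and $c_{e_0}=0$. Its NN correlators within distance $R$ of $e_0$ equal those of the array $b^*$, in which $J_{e_0}=\epsilon$. ∎
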